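# The Sharp Price of Practical Fixed-Time Regulation Under Two-Power State Costs for Input-Constrained Systems With Controllable Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract—** A recent approach to fixed-time integral reinforcement learning places the powers $\|x\|^{2\alpha}$ and $\|x\|^{2\beta}$, $0<\alpha<1<\beta$, in the running cost and certifies convergence outside a terminal ball of radius $r$. This paper determines how the time needed to reach that ball must depend on $r$. The plant is smooth and input-constrained, with a controllable linearization and fewer inputs than states. Adversarial channels are matched, and times are measured along attack-free trajectories. For $1/2<\alpha<1$, among regulators whose cost-to-go stays within a factor $K$ of the optimal value, the best worst-case entry time has order $1+K^{-1/(2\alpha-1)}\ln(1/r)$, uniformly in $K\ge1$ and small $r$. For fully actuated manipulators the leading constant is found exactly. In particular, the optimal closed loop needs time $(\sqrt{2\alpha-1}+o(1))\ln(1/r)$, for every fixed choice of weights, inertia, and actuator limit. The exponent $1/2$ is a threshold: for $\alpha<1/2$, optimal trajectories reach the origin in uniformly bounded time, and for manipulators this happens if and only if $\alpha\le1/2$.

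**Index Terms—** Fixed-time stability, Hamilton–Jacobi–Isaacs equation, input constraints, lower bounds, suboptimal control.

## I. Introduction

Shaping the running cost is an attractive way to impose a convergence time on a learning controller, because it requires no model of the drift. Vu and Doan [1] follow this route for saturated systems under false-data-injection (FDI) attacks, using the state penalty

$$Q(x)=x^\top Q_xx+\kappa_1\|x\|^{2\alpha}+\kappa_2\|x\|^{2\beta},\qquad 0<\alpha<1<\beta. \tag{1}$$

The same device appears in [2], [3]. The analysis converts powers of $\|x\|$ into powers of the value function through a bound $V^*(x)\le c_V\|x\|^2$, valid for $\|x\|\ge r$. The certificate therefore depends on $r$, and [1] attributes this dependence to the method of certification and not to the closed loop. This raises two questions. Can a sharper analysis remove the dependence on $r$? If not, how much optimality must be given up to meet a deadline?

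Finite-time and fixed-time stability are usually certified by the Lyapunov inequalities of [4], [5]. Finite-time arrival of optimal trajectories goes back to Fuller's problem [6]; see Bernis [7] for related variational problems of arbitrary order. Inverse-optimal designs [8], [9] build the cost from a prescribed Lyapunov function and a known or identified drift. Gugat, Schuster, and Zuazua [10] obtain finite-time arrival from nonsmooth tracking terms. Closest to the present setting, Weng, Chitour, and Mason [11] prove finite-time convergence for integrator chains with a convex penalty that is homogeneous under a dilation adapted to the chain. That dilation weights the coordinates differently, so their theorem does not cover (1) for chains of length two or more. Lower bounds on arrival times under gain budgets are given in [12]. The resource limited here is instead the ratio of achieved to optimal cost, as in relaxed dynamic programming [13].

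The obstruction found below is a nonquadratic form of cheap control [14]. Near the origin, input energy is negligible compared with $\|x\|^{2\alpha}$, so the actuated coordinates act as controls for the remaining ones. The penalty (1) charges both groups with the same power. For $2\alpha>1$, the reduced problem then selects a speed proportional to the distance from the origin.

This paper makes four contributions. First, for $\alpha>1/2$, nearly optimal trajectories from all small initial states outside a cusp are shown to converge at most exponentially (Theorem 1). Second, a matching construction gives the sharp relation between time, accuracy, and suboptimality, with an exponent independent of the dimension and the controllability indices (Theorem 2). Third, the exact asymptotic constant is computed for manipulators (Theorem 3). Fourth, the obstruction is shown to disappear for $\alpha<1/2$, and also at $\alpha=1/2$ for manipulators (Theorem 4). The two-link benchmark of [1] uses $\alpha=0.7$ and so lies on the slow side of the threshold. None of the theorems requires a differentiable value function.

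## II. Preliminaries and Problem Formulation

### A. Preliminaries

**Notation:** From here on, $|\cdot|$ is the Euclidean norm, $p:=2\alpha$, $\kappa:=\kappa_1$, and $s_+:=\max\{s,0\}$. Positive constants $c,C$ may change from line to line. They depend on the problem data but, unless stated otherwise, not on $r$, $K$, the rate $\omega$, or the trajectory. The relation $a\asymp b$ means $cb\le a\le Cb$.

**Lemma 1 (Brunovský form [15]).** *Let $(A,B)$ be controllable with $\operatorname{rank}B=m$. Invertible linear changes of state and input, together with a linear feedback, transform $\dot x=Ax+Bu$ into $m$ decoupled chains*

$$\dot z_j=z_{j-1},\qquad j=1,\dots,k, \tag{2}$$

*where $z_0$ is the input of the chain and the lengths $k$ sum to $n$.*

### B. Problem Formulation

Consider the plant

$$\dot x=f(x)+g(x)(u+a),\qquad |u_j|\le\lambda, \tag{3}$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The signal $a$ collects the FDI attack and any matched disturbance. The operating region $\Omega$ is a compact neighborhood of the origin.

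**Assumption 1 (Plant).** The maps $f,g$ are $C^2$ near $\Omega$, and $f(0)=0$. The pair $(A,B):=(Df(0),g(0))$ is controllable, and $\operatorname{rank}B=m<n$.

A fully actuated manipulator satisfies this assumption with $n=2m$. Let $\Pi$ be the orthogonal projection onto $(\operatorname{im}B)^\perp$, and let $y:=\Pi x$ be the unactuated part of the state. When $a=0$, one has $\dot y=\Pi[f(x)+(g(x)-B)u]$. Hence there is $L>0$ with

$$|\dot y|\le L|x|. \tag{4}$$

The running cost is $Q(x)+U(u)-\gamma^2a^\top\mathbf Ta$. Here $Q$ is given by (1), with $Q_x,\mathbf T\succ0$ and $\kappa_1,\kappa_2>0$, and $U$ is the saturation penalty used in [1], [16]:

$$U(u)=2\lambda\sum_{j}R_{jj}\int_0^{u_j}\tanh^{-1}(s/\lambda)\,ds,$$

with $R\succ0$ diagonal. Its power series gives $u^\top Ru\le U(u)\le(2\ln2)\,u^\top Ru$.

A *trajectory* is a solution of (3) on $[0,\infty)$ with $a=0$ that stays in $\Omega$ and has finite cost. Its cost-to-go and entry time are

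$$J(t)=\int_t^\infty\big(Q(x)+U(u)\big)\,ds,\qquad \tau_r=\inf\{t\ge0:|x(t)|\le r\}.$$

Since $\dot x$ is bounded, every trajectory tends to zero. Since $\dot J\le-\kappa|x|^p$,

$$\tau_r\le t+J(t)/(\kappa r^p)\qquad\text{for all }t\ge0. \tag{5}$$

Let $V_0(x)$ be the infimum of $J(0)$ over trajectories from $x$. When finite, it is attained, by the Arzelà–Ascoli theorem, weak compactness of the inputs, and convexity of $U$. A minimizer is called a *nominal trajectory*; along it, $J(t)=V_0(x(t))$. Let $V_\Lambda(x)$ be the infimum of $\int_0^\infty(Q+\Lambda|u|^2)\,dt$ over trajectories from $x$ with $|x(t)|,|u(t)|\le1/\Lambda$, where $\inf\emptyset=\infty$.

**Assumption 2 (Optimal value).** The function $V^*$ satisfies $V_0\le V^*\le V_\Lambda$ on $\Omega$ for some $\Lambda\ge1$. The set $X\subset\Omega$ of initial states is a neighborhood of the origin on which $V^*$ is bounded.

**Definition 1 ($K$-optimality and best deadline).** Let $K\ge1$. A trajectory is *$K$-optimal down to radius $r$* if

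$$J(t)\le KV^*(x(t)) \tag{6}$$

for $0\le t<\tau_r$. It is *$K$-optimal* if (6) holds for all $t\ge0$. The best deadline is

$$\mathcal T_K(r):=\sup_{x_0\in X}\ \inf\{\tau_r:\ \text{trajectories from }x_0\text{ that are }K\text{-optimal down to radius }r\}.$$

The infimum allows regulators that know the model, have memory, and depend on $r$. The next result shows that Assumption 2 covers the usual meanings of the optimal value.

**Proposition 1 (Admissible value functions).** *The inequalities $V_0\le V^*\le V_\Lambda$ hold for large $\Lambda$ in each case below. In (b) and (c), assume $(2\ln2)R\prec\gamma^2\mathbf T$.*

*(a) $V^*=V_0$.*

*(b) $V^*$ is the infimum, over nonanticipative control strategies that keep the state in $\Omega$, of the supremum of the game cost over $a\in L_2$ with $|a_j|\le\bar a<\lambda$.*

*(c) $V^*\in C(\Omega)\cap C^1(\Omega\setminus\{0\})$ is a positive definite solution of the Hamilton–Jacobi–Isaacs (HJI) equation*

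$$0=\min_{|u_j|\le\lambda}\max_{a\in\mathbb R^m}\big[Q+U(u)-\gamma^2a^\top\mathbf Ta+\nabla V^{*\top}(f+g(u+a))\big],$$

*and its policy $u^*=-\lambda\tanh(R^{-1}g^\top\nabla V^*/(2\lambda))$ is continuous, vanishes at the origin, and keeps the attack-free state in $\Omega$. In this case the trajectories generated by $u^*$ are $1$-optimal.*

*Proof.* Case (a) follows from $U(u)\le C|u|^2$.

In (b), the choice $a=0$ gives $V_0\le V^*$. Let $w$ be an input admitted in $V_\Lambda$. The strategy $u=w-a$ is feasible when $1/\Lambda\le\lambda-\bar a$, and it produces the same state as $w$. Moreover, $U(w-a)-\gamma^2a^\top\mathbf Ta\le C|w|^2$. Thus $V^*\le V_\Lambda$ for large $\Lambda$.

In (c), $\dot V^*\le-Q-U(u^*)$ along the attack-free closed loop. This gives $1$-optimality and $V_0\le V^*$. Continuity of $u^*$ implies that $\xi:=g^\top\nabla V^*\to0$ as $x\to0$. Testing the minimum with $u=-R^{-1}\xi/(4\ln2)$ gives $\nabla V^{*\top}f\ge-Q+c|\xi|^2$ near the origin. Hence $\nabla V^{*\top}(f+gw)\ge-Q-C|w|^2$ there, for every $w$. Integration up to the first zero of $x$, or to infinity, gives $V^*\le V_\Lambda$. ∎

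**Remark 1 (Matched channels).** The game in [1] also has an unrestricted additive disturbance $d\in\mathbb R^n$ with a quadratic penalty. It is omitted because, for $m<n$, the resulting HJI equation has no positive definite solution $V\in C(\Omega)\cap C^1(\Omega\setminus\{0\})$. To see this, take a unit vector $e\perp\operatorname{im}B$ and minimize $V$ over $\Omega\cap\{e^\top x=\epsilon\}$. As $\epsilon\downarrow0$, the minimizer $x\neq0$ tends to zero, so it is interior and $\nabla V(x)=\mu e$ for some $\mu$. By (4), the min–max Hamiltonian there is at least $\kappa|x|^p-L|\mu||x|+c\mu^2\ge\kappa|x|^p-C|x|^2>0$. The disturbance actually simulated in [1] is a torque and is therefore matched.

**Lemma 2 (Local steering).** *Under Assumption 1, the following hold for $0<h\le2$.*

*(i) The linearized system can be steered from $x_0$ to $0$ in time $h$ with $\sup(|x|+|u|)\le Ch^{-n}|x_0|$.*

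*(ii) Let $(\bar x,u)$ solve the linearized system on $[0,h]$, with $\epsilon:=\sup(|\bar x|+|u|)$ small. The attack-free solution of (3) with the same initial state and input satisfies $|x-\bar x|\le C\epsilon^2$.*

*(iii) $V_\Lambda(x)\le C|x|^p$ near the origin.*

*Proof.* For (i), take $z_k$ in each chain to be the Hermite polynomial matching the endpoint data. Its derivatives of order at most $k$ are $O(h^{-k}|x_0|)$. For (ii), apply Gronwall's inequality with $|f(x)+g(x)u-Ax-Bu|\le C|x|(|x|+|u|)$. For (iii), use a linear feedback that stabilizes $(A,B)$; it stabilizes (3) locally and exponentially. ∎

Along any $K$-optimal trajectory from $X$,

$$\dot J\le-cJ/K. \tag{7}$$

Near the origin this follows from Lemma 2(iii). Elsewhere it follows from $Q\ge c$ and $J\le K\sup_XV^*$.

**Lemma 3 (Order of the value function).** *Let Assumptions 1 and 2 hold and $1/2\le\alpha<1$. There are $c_0,C_0>0$ and $\delta_0\in(0,1)$ such that*

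$$V_0(x)\ge c_0\big(|y|^p+|x|^{1+\alpha}\big)\ \text{ on }\Omega,\qquad V^*(x)\le C_0\big(|y|^p+|x|^{1+\alpha}\big)\ \text{ for }|x|\le\delta_0. \tag{8}$$

*Proof.* By (4) and $p\ge1$, one has $\big|\frac{d}{dt}|y|^p\big|\le pL|x|^p$. Also,

$$\Big|\tfrac{d}{dt}|x|^{1+\alpha}\Big|\le C|x|^\alpha(|x|+|u|)\le C(|x|^p+|u|^2).$$

Integration over $[0,\infty)$ proves the lower bound.

For the upper bound, write $x=y+v$ with $v\in\operatorname{im}B$. Near the origin, $(I-\Pi)g(x)$ maps $\mathbb R^m$ bijectively onto $\operatorname{im}B$. Hence a feedback with $|u|\le C|x|^\alpha$ enforces $\dot v=-|v|^{\alpha-1}v$. Call this maneuver *braking*. It ends with $v=0$ after time $|v_0|^{1-\alpha}/(1-\alpha)$. By (4), $|x|\le C|x_0|$ throughout, and $y$ moves by at most $C|x_0|^{2-\alpha}$. Since $p(2-\alpha)\ge1+\alpha$,

$$\int_{\rm braking}(Q+\Lambda|u|^2)\,dt\le C|x_0|^{1+\alpha},\qquad |x_{\rm end}|^p\le C\big(|y_0|^p+|x_0|^{1+\alpha}\big). \tag{9}$$

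Lemma 2(iii), applied at $x_{\rm end}$, completes the proof. ∎

## III. Lower Bound on the Convergence Time

In this section $1/2<\alpha<1$. Define

$$\theta=\frac{2-\alpha}{1+\alpha},\qquad \chi=p\theta-1=\frac{(2\alpha-1)(1-\alpha)}{1+\alpha}\in(0,1-\alpha).$$

In (8), the term $|x|^{1+\alpha}$ is compatible with finite-time arrival, whereas $|y|^p$ is not. The next lemma provides a barrier that keeps the trajectory away from the region where $y$ is negligible. Write $J_0=J(0)$, $\varphi=-\dot J/J$, and, where $y\ne0$, $s=-\frac{d}{dt}\ln|y|$.

**Lemma 4 (Barrier).** *Let Assumptions 1 and 2 hold, and let a trajectory satisfy $x\ne0$ on $[0,\tau)$. Suppose that $N_1,N_2>0$, $\ell>p$, and $\mu\ge0$ satisfy:*

*(i) $J\le\max\{N_1|y|^p,\ N_2|x|^{1+\alpha}\}$ on $[0,\tau)$;*

*(ii) $\varphi\ge\ell s-\mu$ at almost every time in $[0,\tau)$ at which $J\le N_1|y|^p$;*

*(iii) both $|y_0|J_0^{-\theta}$ and $D_1:=N_1^{-1/p}J_0^{-\chi/p}$ exceed $D:=\ell LN_2^{1-\theta}/\kappa$.*

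*Then, on $[0,\tau)$,*

$$|y(t)|\ge|y_0|\left(\frac{c_0|y_0|^p}{J_0}\right)^{1/(\ell-p)}e^{-\mu t/(\ell-p)}. \tag{10}$$

*If $\tau=\infty$, then $\Gamma:=|y|J^{-\theta}$ is unbounded.*

*Proof.* Call a time *slow* if $J\le N_1|y|^p$, and *fast* otherwise. At slow times,

$$\Gamma\ge N_1^{-1/p}J^{-\chi/p}\ge D_1. \tag{11}$$

At fast times, (i) gives $|x|^{p-1}\ge(J/N_2)^{1-\theta}$, because $1-\theta=(p-1)/(1+\alpha)$. If also $y\neq0$, then (4) yields

$$\varphi\ge\frac{\kappa|x|^p}{J}\ge\kappa N_2^{\theta-1}\,\Gamma\,\frac{|x|}{|y|}\ge\frac{\Gamma}{D}\,\ell|s|. \tag{12}$$

Thus, at fast times with $\Gamma>D$,

$$\tfrac{d}{dt}\ln\Gamma=\theta\varphi-s\ge(\theta-1/\ell)\varphi>0. \tag{13}$$

By (11), every time with $D<\Gamma<D_1$ is fast. Hence the locally absolutely continuous function $\Gamma$ cannot decrease inside this band, and $\Gamma\ge\min\{\Gamma(0),D_1\}>D$ on $[0,\tau)$.

It now follows from (ii) and (12) that $\varphi\ge\ell s-\mu$ almost everywhere. Integration gives

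$$J(t)/J_0\le(|y(t)|/|y_0|)^\ell e^{\mu t}.$$

Since $J(t)\ge V_0(x(t))\ge c_0|y(t)|^p$, this proves (10).

Finally, let $\tau=\infty$, so that $J\to0$ and $\int_0^\infty\varphi\,dt=\infty$. If there are arbitrarily large slow times, (11) makes $\Gamma$ unbounded. Otherwise (13) does. ∎

**Theorem 1 (Exponential lower bound).** *Let Assumptions 1 and 2 hold and $1/2<\alpha<1$. There are $c,C>0$ such that, for every $K\ge1$, the conditions*

$$K|x_0|^\chi\le c,\qquad |y_0|>CK|x_0|^{2-\alpha} \tag{14}$$

*imply that every trajectory from $x_0$ that is $K$-optimal down to radius $r$ satisfies*

$$|x(t)|\ge|y(t)|\ge cK^{-1/p}\,\frac{|y_0|^2}{|x_0|}\,\exp\!\big(-CK^{1/(2\alpha-1)}t\big),\qquad 0\le t<\tau_r. \tag{15}$$

*In particular, no $K$-optimal trajectory from such a state reaches the origin in finite time.*

*Proof.* Put $N_1=N_2=N:=2KC_0$ and $\ell=2p$. For small $c$ in (14), one has $|x_0|\le\delta_0$, and (8) gives

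$$c_0|x(t)|^{1+\alpha}\le J_0\le N|x_0|^p\le N|x_0|^\chi.$$

After decreasing $c$, the whole trajectory therefore lies in $|x|\le\delta_0$. Condition (i) of Lemma 4 follows from (6) and (8).

At slow times, set $\zeta=|x|/|y|$. Then $\varphi\ge\kappa\zeta^p/N$ and $s\le L\zeta$. Since $p>1$, condition (ii) holds with

$$\mu=\sup_{\zeta\ge0}\big(2pL\zeta-\kappa\zeta^p/N\big)=CN^{1/(p-1)}.$$

For (iii), the bound $J_0\le N|x_0|^p$ gives $D/D_1\le(\ell L/\kappa)N|x_0|^\chi<1$. If time zero is slow, then $\Gamma(0)\ge D_1>D$. If it is fast, then $J_0\le N|x_0|^{1+\alpha}$, and

$$\frac{\Gamma(0)}{D}\ge\frac{\kappa|y_0|}{\ell LN|x_0|^{2-\alpha}}>1$$

by (14). Substituting $J_0\le N|x_0|^p$ into (10) proves (15). Letting $r\downarrow0$ gives the last assertion. ∎

**Remark 2 (Exceptional states).** Since $2-\alpha>1$, the cusp excluded by (14) has Lebesgue density zero at the origin for each fixed $K$.

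## IV. A Matching Construction and the Sharp Deadline

Fast steering alone does not match Theorem 1, because (6) must hold at every instant. If $y$ passes near zero while much cost remains, the ratio $J/V^*$ becomes large. The construction below avoids this by moving the state onto a single chain, with $y$ bounded away from zero, and then letting that chain decay without sign changes.

In this section $1/2\le\alpha<1$. Fix $M=\max\{8n,4/(2-p)\}$. For $\omega\ge M$, define

$$\nu(t)=\begin{cases}M,&0\le t\le1,\\ \min\{\omega,M/(2-t)\},&1<t<2,\\ \omega,&t\ge2,\end{cases}\qquad \eta(t)=\exp\Big(-\int_1^{\max\{t,1\}}\nu\,ds\Big).$$

For $t\ge1$, one has $\eta=(2-t)^M$ until $\nu$ reaches $\omega$. Consequently,

$$M\le\nu\le\min\{\omega,M\eta^{-1/M}\},\qquad 0\le\dot\nu\le\nu^2. \tag{16}$$

**Lemma 5 (Linear reference).** *Let Assumption 1 hold, $\omega\ge M$, and $x_0=\Pi x_0\ne0$. Put $b(t)=|x_0|\eta(t)$. The linearized system has a solution $(\bar x,\bar u)$ from $x_0$ such that*

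$$|\Pi\bar x|\ge cb,\qquad|\bar x|\le C\nu b,\qquad|\bar u|\le C\nu^2b\qquad\text{for }t\ge0. \tag{17}$$

*Proof.* Work in the coordinates (2), and let $Y$ collect the coordinates $z_j$, $j\ge2$, of all chains. The linear maps $x\mapsto Y$ and $\Pi$ both have kernel $\operatorname{im}B$, so $|Y|\asymp|y|$. Since $m<n$, some chain has length $k\ge2$. A solution $z^\sharp$ supported on that chain is constructed first.

For $t\ge1$, set

$$z^\sharp_2=(-1)^k\eta,\quad z_1^\sharp=\dot z_2^\sharp,\quad z_0^\sharp=\ddot z_2^\sharp,\quad z^\sharp_{j+1}(t)=-\int_t^\infty z^\sharp_j\,ds\quad(2\le j<k).$$

Since $\int_t^\infty\eta\,ds\le\eta(t)$, (16) gives $\eta\le|Y^\sharp|\le C\eta$, $|z_1^\sharp|=\nu\eta$, and $|z_0^\sharp|\le\nu^2\eta$. The state $z^\sharp(1)$ is bounded uniformly in $\omega$. Also $z_k^\sharp(1)\ge c$, because $\eta\ge(2-t)_+^M$ for $t\ge1$.

Let $P$ be the polynomial of degree at most $k-1$ with $P^{(i)}(1)=z^\sharp_{k-i}(1)$ for $0\le i<k$. Then $P\ge c/2$ on an interval around $1$ that does not depend on $\omega$. Choose a smooth cutoff $0\le\varrho\le1$, supported in that interval and in $t>1/2$, and equal to one near $1$. On $[0,1]$, put $z_k^\sharp=(1-\varrho)t^k+\varrho P$ and obtain the other coordinates by differentiation. Then $z^\sharp(0)=0$, and the state and input are uniformly bounded on $[0,1]$. Moreover, $|Y^\sharp(t)|\ge ct^k$ there, and $Y^\sharp/|Y^\sharp|$ tends to a fixed unit vector $e$ as $t\downarrow0$.

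Let $z^\flat$ steer the given initial state to zero in unit time, as in Lemma 2(i), and vanish afterwards. Let $Y_0$ be its initial $Y$-vector and $\epsilon=|Y_0|\asymp|x_0|$. Take

$$\bar z=z^\flat\pm H\epsilon z^\sharp,$$

with the sign chosen so that $\pm e^\top Y_0\ge0$. There is a fixed $t_*\in(0,1/2)$ such that $|Y^\flat-Y_0|\le\epsilon/4$ and $\big|Y^\sharp/|Y^\sharp|-e\big|\le1/4$ on $(0,t_*]$. On that interval,

$$|\bar Y|\ge\big(2^{-1/2}-\tfrac14\big)\big(\epsilon+H\epsilon|Y^\sharp|\big)\ge\epsilon/4.$$

On $[t_*,1]$, one has $|\bar Y|\ge(cHt_*^k-C)\epsilon\ge\epsilon$ for a large fixed $H$. For $t\ge1$, only $z^\sharp$ remains. This proves (17). ∎

**Lemma 6 (Fast nearly optimal trajectories).** *Let Assumptions 1 and 2 hold and $1/2\le\alpha<1$. There is $C_1\ge1$ such that, for every $\omega\ge M$ and $x_0\in X$, some $C_1\omega^{p-1}$-optimal trajectory from $x_0$ satisfies*

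$$\tau_r\le C+2\omega^{-1}\ln(1/r)\qquad\text{for all }0<r<1.$$

*Proof.* Suppose first that $x_0=\Pi x_0\neq0$ is small, and take the reference of Lemma 5. It is tracked by correcting the nonlinear error on successive intervals, in the manner of time-iteration arguments for controllability [17]. Set $t_0=0$ and $b_j=2^{-j}|x_0|$, and define $t_j$ for $j\ge1$ by $b(t_j)=b_j$. By (16), $\nu\le Mb^{-1/M}$. Hence

$$cb_j^{1/M}\le t_{j+1}-t_j\le2,\qquad |\bar x|+|\bar u|\le Cb^{7/8}.$$

Assume inductively that $|x(t_j)-\bar x(t_j)|\le b_j^{3/2}$, which holds for $j=0$. On $[t_j,t_{j+1}]$, add to $\bar u$ the input of Lemma 2(i) that steers this error to zero in the linearized system. The state and input of the correction are bounded by $Cb_j^{3/2-n/M}\le Cb_j^{11/8}$. By Lemma 2(ii), the nonlinear solution differs from the corrected linear one by at most $Cb_j^{7/4}$. This is at most $b_{j+1}^{3/2}$ when $|x_0|$ is below a threshold independent of $\omega$, so the induction closes.

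Thus $|x-\bar x|+|u-\bar u|\le Cb^{11/8}$. For small $|x_0|$, the pair $(x,u)$ satisfies (17) with new constants and respects the state and input constraints. By the choice of $M$, one has $\nu^4b^2\le Cb^{2-4/M}\le C(\nu b)^p$. Since $\dot b=-\nu b$ for $t>1$,

$$J(t)\le C\int_t^\infty(\nu b)^p\,ds\le C\omega^{p-1}\int_t^\infty\nu b^p\,ds\le C\omega^{p-1}b(t)^p\le C\omega^{p-1}|y(t)|^p. \tag{18}$$

In addition, $|x|\le b^{1/2}\le e^{-\omega(t-2)/2}$ for $t\ge2$.

From an arbitrary small state, brake first and then use this trajectory, or remain at rest if braking ends at the origin. Apply (9) with the current state as initial state. Together with (18) and (8), this gives $J(t)\le C_1\omega^{p-1}V_0(x(t))$ at all times.

From any $x_0\in X$, follow a nominal trajectory until the state is small enough for this construction. By (5), this takes a time $t'\le C$. With $K=C_1\omega^{p-1}$ and $t\le t'$,

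$$J(t)\le V_0(x(t))+(K-1)V_0(x(t'))\le KV_0(x(t)). \tag{19}$$

Since $V_0\le V^*$, the concatenation is $K$-optimal. Adding the durations proves the time bound. ∎

**Theorem 2 (Sharp deadline).** *Let Assumptions 1 and 2 hold and $1/2<\alpha<1$. There is $r_0>0$ such that, uniformly in $K\ge1$ and $0<r\le r_0$,*

$$\boxed{\ \mathcal T_K(r)\asymp1+K^{-1/(2\alpha-1)}\ln(1/r).\ } \tag{20}$$

*Proof.* For the upper bound, put $\omega=(K/C_1)^{1/(p-1)}$. If $\omega\ge M$, apply Lemma 6. Otherwise $K$ is bounded by a constant, and a nominal trajectory has $\tau_r\le C\ln(1/r)$ by (5) and (7).

For the lower bound, the speed is bounded and $X$ contains a fixed nonzero state, so $\mathcal T_K(r)\ge c$. If $K>r^{-\chi/4}$, the second term of (20) is bounded, and the claim follows. If $K\le r^{-\chi/4}$, choose $x_0=\Pi x_0$ with $|x_0|=r^{1/2}$. For small $r_0$, this state lies in $X$ and satisfies (14), because $\chi<1-\alpha$. If $\tau_r$ is finite, let $t\uparrow\tau_r$ in (15) and use $K^{-1/p}\ge r^{1/4}$ to obtain

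$$r\ge cr^{3/4}\exp\big(-CK^{1/(p-1)}\tau_r\big).$$

Hence $\tau_r\ge cK^{-1/(p-1)}\ln(1/r)$. ∎

**Corollary 1 (Price of a deadline).** *Under the assumptions of Theorem 2, let $r\le r_0$ and let $\pi$ be a state feedback that generates a unique trajectory, with cost $J^\pi(x)$, from each $x\in\Omega$. If $\tau_r\le T$ from every state in $X$, then*

$$\sup_{x\in\Omega,\ |x|\ge r}\frac{J^\pi(x)}{V_0(x)}\ \ge\ c\left(\frac{\ln(1/r)}{T}\right)^{2\alpha-1}.$$

*Proof.* Let $K\ge1$ be the supremum, and assume it is finite. The trajectories of $\pi$ are $K$-optimal down to radius $r$, so $T\ge\mathcal T_K(r)$. Apply (20). ∎

**Remark 3 (Scope).** The signal $a=0$ is always available to the adversary. The lower bounds therefore also restrict any deadline claimed uniformly over attacks. Corollary 1 applies to a learned policy with frozen weights, however it was trained. The upper bound is attack-free, and its regulator uses the model and a clock.

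## V. Exact Constants for Manipulators

Consider the fully actuated manipulator

$$\mathbf M(q)\ddot q+\mathbf C(q,\dot q)\dot q+\mathbf G(q)+\mathbf D\dot q=u+a, \tag{21}$$

with smooth coefficients, $\mathbf M(q)\succ0$, and $\mathbf G(0)=0$. Here $x=(q,v)$ with $v=\dot q$, and $|y|=|q|$. Put $F(\omega)=(1+\omega^2)^\alpha$.

**Lemma 7 (Exponential arc with a boundary layer).** *Let $1/2\le\alpha<1$, $\omega\ge1$, $x_0\neq0$, $Z=\omega|x_0|$, and $h=Z^{1-\alpha}$. Put $\psi(s)=s(1-s)_+^2$. If $\omega Z$ is small, the curve*

$$q(t)=e^{-\omega t}q_0+h(v_0+\omega q_0)\,\psi(t/h) \tag{22}$$

*defines a trajectory of (21) from $x_0$ that is admitted in $V_\Lambda$, and*

$$\int_0^\infty\big(Q+U+\Lambda|u|^2\big)dt\le\frac{\kappa F(\omega)}{p\omega}|q_0|^p+C\big(Z^{1+\alpha}+\omega Z^2\big). \tag{23}$$

*Proof.* The curve has a Lipschitz derivative and the required initial data. By (21), $|u|\le C(|\ddot q|+|x|)$, where

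$$|\ddot q|\le\omega Ze^{-\omega t}+CZ^\alpha\mathbf 1_{[0,h]}.$$

On $[0,h]$, one has $|x|\le CZ$, which contributes at most $CZ^ph=CZ^{1+\alpha}$ to the state cost. For $t\ge h$, one has $|x|^p=F(\omega)e^{-p\omega t}|q_0|^p$ and $Q\le\kappa|x|^p+C|x|^2$. Integrating these bounds gives (23). ∎

For $1/2<\alpha<1$, the function $F(\omega)/\omega$ decreases on $(0,\omega_1]$ and increases to infinity on $[\omega_1,\infty)$, where

$$\omega_1=(2\alpha-1)^{-1/2}>1.$$

Put $w_*=\kappa F(\omega_1)/(p\omega_1)$ and $W(q)=w_*|q|^p$. Since $pw_*\sigma\le\kappa F(\sigma)$ for all $\sigma\ge0$, every trajectory satisfies $|\dot W|\le\kappa|x|^p$. Combining this with Lemma 7 at $\omega=\omega_1$ gives, near the origin,

$$W(q)\le V_0(x)\le V^*(x)\le W(q)+C|x|^{1+\alpha}. \tag{24}$$

For $K\ge1$, let $\omega_K$ be the unique solution in $[\omega_1,\infty)$ of

$$\frac{(1+\omega^2)^\alpha}{\omega}=K\,\frac{(1+\omega_1^2)^\alpha}{\omega_1}. \tag{25}$$

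**Theorem 3 (Exact asymptotic deadline).** *Consider (21) under Assumption 2, with $1/2<\alpha<1$.*

*(a) For each fixed $K\ge1$,*

$$\lim_{r\downarrow0}\frac{\mathcal T_K(r)}{\ln(1/r)}=\frac1{\omega_K}.$$

*In particular, $\mathcal T_1(r)=(\sqrt{2\alpha-1}+o(1))\ln(1/r)$.*

*(b) All $1$-optimal trajectories from $X$ satisfy $\tau_r\le(\sqrt{2\alpha-1}+o(1))\ln(1/r)$, uniformly. Those whose initial state satisfies (14) with $K=1$ obey*

$$\lim_{t\to\infty}\frac{\ln|q(t)|}{t}=-\frac1{\sqrt{2\alpha-1}}.$$

*Proof.* In this proof, constants may depend on $K$, $K'$, and $\omega$.

*Step 1: lower bound.* Fix $K'>K$ and put $\omega=\omega_{K'}>\omega_1$. Near the origin, (6) and (24) give condition (i) of Lemma 4 with $N_1=K'w_*$ and $N_2=CK/(1-K/K')$. Since $|s|\le|v|/|q|$, one has $|x|^p\ge F(s)|q|^p$. The function $F$ is convex on $\mathbb R$, and $\kappa F(\omega)=K'w_*p\omega$. Thus, at slow times,

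$$\varphi\ge\frac{\kappa F(s)}{K'w_*}\ge p\omega+\ell(s-\omega),\qquad \ell:=\frac{p\omega F'(\omega)}{F(\omega)}=p\,\frac{2\alpha\omega^2}{1+\omega^2}>p.$$

This is condition (ii) with $\mu=(\ell-p)\omega$.

Fix a sufficiently small $x_0=(q_0,0)\ne0$, and let $r<|q_0|$. Every trajectory from $x_0$ that is $K$-optimal down to radius $r$ has $J_0\le N_1|q_0|^p$. By (8), it stays in the neighborhood where (24) holds. Since $J_0$ is small and time zero is slow, condition (iii) holds as well. Now (10) gives $|q(t)|\ge c|q_0|e^{-\omega t}$ for $t<\tau_r$. Hence $\mathcal T_K(r)\ge\omega^{-1}\ln(1/r)-C$. Letting $K'\downarrow K$ proves the lower bound in (a).

For a $1$-optimal trajectory satisfying (14), the proof of Theorem 1 and Lemma 4 show that $\Gamma$ is unbounded, while $J\to0$. Condition (iii), with the present parameters, therefore holds at some late time. Applying Lemma 4 from that time and letting $K'\downarrow1$ gives $\liminf t^{-1}\ln|q(t)|\ge-\omega_1$.

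*Step 2: upper bound for $K=1$.* Fix $0<\omega<\omega_1$. For $\vartheta<1$ close to one, there is $c>0$ such that

$$pw_*\big(\vartheta\sigma+(1-\vartheta)\omega\big)\le(1-c)\,\kappa F(\sigma)\qquad\text{for all }\sigma\ge0. \tag{26}$$

Indeed, for $\sigma>\omega$ the left side is less than $pw_*\sigma\le\kappa F(\sigma)$. On $[0,\omega]$, the gap $\kappa F(\sigma)-pw_*\sigma$ has a positive minimum, which exceeds $pw_*(1-\vartheta)\omega$ for $\vartheta$ near one. The strict inequality is uniform because $F$ is superlinear.

Along a $1$-optimal trajectory, put $E=J-\vartheta W(q)$, so that $(1-\vartheta)J\le E\le J$. With $\sigma=|v|/|q|$, (24) and (26) give

$$\dot E+p\omega E\le-\kappa|x|^p+pW\big(\vartheta\sigma+(1-\vartheta)\omega\big)+C|x|^{1+\alpha}\le-c|x|^p+C|x|^{1+\alpha}.$$

At $q=0$ the middle term is absent. The right side is nonpositive for small $|x|$. By (7) and (8), the state remains that small after a uniformly bounded time. Hence $W(q(t))\le J(t)\le Ce^{-p\omega t}$, and (5) gives $\tau_r\le\omega^{-1}\ln(1/r)+C$. Letting $\omega\uparrow\omega_1$ completes (b) and the case $K=1$ of (a).

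*Step 3: upper bound for $K>1$.* Fix $1<K'<K$ and put $\omega=\omega_{K'}$. Follow a nominal trajectory. After a uniformly bounded time $t_0$, it remains in a ball as small as required below. Let $t_1\in[t_0,\infty]$ be the first time from $t_0$ on at which $\kappa|x|^p\le p\omega V_0(x)$. Up to that time, $V_0(x(t))\le Ce^{-p\omega t}$. If $t_1=\infty$ or $x(t_1)=0$, keep the nominal trajectory.

Otherwise, (24) implies that $x_1=x(t_1)$ satisfies $|x_1|\le C|q_1|$. Switch there to the curve (22). During its boundary layer, $|q-q_1|\le Ch|q_1|$, so (23) gives

$$J\le K'W(q_1)+C|q_1|^{1+\alpha}\le KW(q).$$

After the layer, $J\le K'W(q)+C|q|^2\le KW(q)$. By (24) and the argument in (19), the concatenation is $K$-optimal. Since $|x_1|\le Ce^{-\omega t_1}$, it satisfies $J(t)\le Ce^{-p\omega t}$ for all $t$. Apply (5) and let $K'\uparrow K$. ∎

## VI. Removal of the Terminal Ball for $\alpha\le1/2$

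For $p<1$, a short pulse of given area has a small $p$th-power integral. Nested pulses can make this true for several derivatives at once. This phenomenon is known from the work of Douady and Peetre on Sobolev spaces with $p<1$ [18]; see also [19]. The quantitative form below uses the classical convolution of box kernels [20, Thm. 1.3.5].

**Lemma 8 (Steering by nested pulses).** *Let Assumption 1 hold and $p<1$. There is $N>0$ such that, for all small $\epsilon>0$, the linearized system can be steered from any $x_0$ to zero within unit time with*

$$\int|x|^p\,dt\le C\epsilon|x_0|^p,\qquad\sup(|x|+|u|)\le C\epsilon^{-N}|x_0|.$$

*Proof.* By linearity, it suffices to treat one chain (2) with $|z_j(0)|\le1$. Set $P_k=1$ and, for $j=k-1,\dots,0$,

$$P_j=(P_{j+1}/\epsilon)^{1/(1-p)},\qquad h_j=P_{j+1}/P_j.$$

Then $P_0\ge\dots\ge P_k$, $P_j^ph_j=\epsilon$, and $h_0\le\dots\le h_{k-1}\le\epsilon$. The number $P_0$ is a fixed negative power of $\epsilon$. Let $H_j=h_j^{-1}\mathbf 1_{[0,h_j]}$.

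Proceed in stages $j=1,\dots,k$. At the start of stage $j$, suppose that $z_1,\dots,z_{j-1}$ vanish and $|z_l|\le CP_l$ for $l\ge j$. Reset time to zero and prescribe

$$z_j(t)=z_j(0)\Big(1-\int_0^tH_0*\dots*H_{j-1}\,ds\Big).$$

The stage lasts $h_0+\dots+h_{j-1}\le jh_{j-1}$ and ends with $z_1=\dots=z_j=0$.

For $0\le i<j$, compute $z_i$ by differentiating each of $H_{i+1},\dots,H_{j-1}$ once. This expresses $z_i$ as a sum of $2^{j-1-i}$ signed translates of

$$z_j(0)\,(h_{i+1}\cdots h_{j-1})^{-1}\,H_0*\dots*H_i.$$

Hence $|z_i|\le CP_j/(h_i\cdots h_{j-1})=CP_i$, and $z_i$ is supported on a set of measure at most $Ch_i$. Thus $\int|z_i|^p\,dt\le C\epsilon$.

For $l\ge j$, the bound $|z_l|\le CP_l$ persists, by induction on $l$ and the inequality $h_{j-1}P_{l-1}\le P_l$. Over the stage, therefore, $\int|z_l|^p\,dt\le CP_{j-1}^ph_{j-1}=C\epsilon$. The total duration of all stages is at most $C\epsilon$. ∎

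**Theorem 4 (Exponent threshold).** *Let Assumptions 1 and 2 hold.*

*(a) If $\alpha<1/2$, every $K$-optimal trajectory from $X$ reaches the origin by time $CK$.*

*(b) If $\alpha=1/2$, then $\mathcal T_K(r)\le C$ for all $K\ge C_1$ and $0<r<1$.*

*(c) For the manipulator (21), the $1$-optimal trajectories from $X$ reach the origin in uniformly bounded time if and only if $\alpha\le1/2$.*

*Proof.* (a) For small $x_0\ne0$, apply to (3) the input of Lemma 8 with $\epsilon=|x_0|^{1/(4N)}$. The linear state and input are $O(|x_0|^{3/4})$. By Lemma 2(ii), the nonlinear error is $O(|x_0|^{3/2})$. Finishing with Lemma 2(iii) gives, for some $\delta>0$,

$$V^*(x_0)\le C\big(\epsilon|x_0|^p+|x_0|^{3p/2}+|x_0|^{3/2}\big)\le C|x_0|^{p+\delta}.$$

As in (7), it follows that $\dot J\le-c(J/K)^\rho$, where $\rho=p/(p+\delta)<1$. Since $J_0\le CK$, the cost-to-go vanishes by time $CK$.

(b) Apply Lemma 6 with $p=1$ and $\omega=\max\{M,\ln(1/r)\}$.

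(c) By (a) and Theorem 1, only $\alpha=1/2$ remains. Lemma 7 with $\omega=|x_0|^{-1/7}$, together with $F(\omega)/\omega\le1+\omega^{-2}$, gives $V^*(x)\le\kappa|q|+C|x|^{9/7}$ near the origin. By (7) and (8), a $1$-optimal trajectory remains in this neighborhood after a uniformly bounded time. There, while $x\neq0$, the function $E:=J-\kappa|q|$ satisfies

$$E\le C|x|^{9/7},\qquad\dot E\le-\kappa(|x|-|v|)\le-\frac{\kappa|q|^2}{2|x|}.$$

Since $E$ is nonincreasing and tends to zero, $E\ge0$.

Let $S=J(t_0)>0$ be small, and put $\tau=S^{1/12}$. At some $t_1\in[t_0,t_0+\tau]$, one has $\kappa|x(t_1)|\le S/\tau$. Hence $E(t_1)\le CS^{33/28}\le S/4$. Suppose that $J>S/2$ throughout $I=[t_1,t_1+\tau]$. Then $\kappa|q|\ge S/4$ on $I$. The Cauchy–Schwarz inequality and $\kappa\int_I|x|\,dt\le S$ give

$$E(t_1)\ge\frac\kappa2\,\frac{\big(\int_I|q|\,dt\big)^2}{\int_I|x|\,dt}\ge\frac{S\tau^2}{32}=\frac{S^{7/6}}{32}.$$

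This is impossible for small $S$, because $33/28>7/6$. Thus $J$ falls from $S$ to $S/2$ within time $2S^{1/12}$. These times have a bounded geometric sum, which proves (c). ∎

## VII. Application to the Two-Link Benchmark

The benchmark of [1] has the form (21), with $\alpha=0.7$, $\beta=1.5$, $\lambda=8$, $R=0.06I$, and $\gamma^2\mathbf T=3.2I$. Its attack and torque disturbance together stay below $\lambda$, so Proposition 1(b) applies to the matched game.

By Theorem 3, the ideal attack-free closed loop is not finite-time convergent. From small states outside the cusp, its position decays at the exact exponential rate $\omega_1=1/\sqrt{0.4}\approx1.58$. Table I evaluates (25); its entries are asymptotic values and not simulation results.

**Table I. Suboptimality needed for a given asymptotic speed, $\alpha=0.7$**

| Time per tenfold reduction of $r$ | 1.456 s | 1 s | 0.5 s | 0.1 s | 0.01 s |
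|---|---|---|---|---|---|
| Smallest factor $K$ | 1 | 1.04 | 1.25 | 2.31 | 5.79 |

These values do not depend on $Q_x$, $\kappa_1$, $\kappa_2$, $\beta$, $R$, $\lambda$, or the robot parameters. Those quantities affect only the lower-order terms, and hence how small $r$ must be before the asymptotic regime is visible.

The result also measures how much the certificate in [1] can be sharpened. By (8), any constant $c_V$ with $V^*\le c_V|x|^2$ on $|x|\ge r$ satisfies $c_V\ge cr^{2\alpha-2}$. The two-power comparison bound for the ideal policy contains a term proportional to $c_V^\beta$, so for this benchmark it grows at least like $r^{-0.9}$. For the ideal attack-free loop, Theorem 3 replaces this growth by $(\sqrt{0.4}+o(1))\ln(1/r)$ and shows that the coefficient cannot be reduced.

## VIII. Conclusion

For plants with a controllable linearization and fewer inputs than states, the terminal ball in cost-induced fixed-time regulation cannot be removed when $1/2<\alpha<1$. The best attack-free deadline at suboptimality $K$ has order $1+K^{-1/(2\alpha-1)}\ln(1/r)$, and its leading constant is explicit for manipulators. For $\alpha<1/2$, the same cost yields exact arrival in bounded time. Three questions remain open: whether a continuous static feedback attains (20), which general plants have finite-time optimal trajectories at $\alpha=1/2$, and what additional time is required when the value function is learned online.
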